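\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Variance-Aware Regret for Linear Bandits\\ via Confidence Ellipsoids that Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the minimax regret of linear bandits whose noise variances are \emph{hidden} and chosen adaptively. Write $d$ for the dimension, $K$ for the number of rounds and $V$ for the total variance.
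\begin{itemize}
\item For rewards in $[-1,1]$, we give an algorithm that is told nothing about the variances and has expected regret
\[
O\Big(d\sqrt{V\log K}+\sqrt{dV\log K\,\log(1+K/V)}+d\log^2K\Big).
\]
It stores one ellipsoid and updates it in $O(d^2)$ time. This improves the $\widetilde O(d^{4.5}\sqrt V+d^5)$ bound of \citet{zhang21}, and it removes the excess logarithmic factors from the best known bound, $\widetilde O(d\sqrt V+d)$.
\item All three terms are necessary, with exactly these logarithms, whenever $K\ge d^5$ is large, $d\ge2$ and $\log K\le V\le K$.
\item We also find the minimax rate for every larger reward range. For unbounded rewards with a known bound $V$ on the total variance, it is $\Theta(d\sqrt V\log^{3/2}K)$.
\end{itemize}
The upper bound has three ingredients: 1) forgetting at a rate set by the observed residual, 2) additional forgetting in the played direction only, and 3) a confidence level that falls as the variance grows.
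\end{abstract}

\section{Introduction}\label{sec:intro}

A learner in a linear bandit repeatedly picks a vector and observes a noisy linear function of it. With $d$ features and $K$ rounds, the worst-case regret is $\widetilde\Theta(d\sqrt K)$ \citep{dani08,abbasi11}. This rate is caused by noise, and \citet{zhang21} showed that a learner can profit from low noise without being told about it. Their main theorem for bandits bounds the expected regret by $\widetilde O(d^{4.5}\sqrt V+d^5)$, where $V$ is the sum of the unknown conditional variances. \citet{kim22} lowered this to $\widetilde O(d^{1.5}\sqrt V+d^2)$, and the SAVE algorithm of \citet{zhao23} reached $\widetilde O(d\sqrt V+d)$. By \citet{he25}, the leading term cannot be improved by any power of $d$ or $V$.

The attraction of these bounds is that $K$ has disappeared, but it has only moved inside the $\widetilde O$. When the noise is low, the hidden factors account for all of the growth of the bound with time. By our count, the analysis of SAVE gives $O(d\sqrt V\log^2K+d\log^3K)$.\footnote{\citet{zhao23} state their bound in $\widetilde O$ form. We explain the count in Section~\ref{sec:tech}. None of our proofs depends on it.} The known lower bounds do not say how much of this is necessary. The reward range is also treated as a constant: for rewards in $[-R,R]$, the additive term of SAVE becomes $\widetilde O(dR)$. This leads to the following question.
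\begin{center}
\textbf{Exactly how does the optimal regret under unknown variances depend on\\ the number of rounds and on the reward range?}
\end{center}

\subsection{Our Contributions}
We answer the question with upper and lower bounds that differ by a universal constant.

\paragraph{Upper Bound.} In the bandit model of \citet{zhang21}, with no further assumption, we prove
\begin{equation}\label{eq:rate}
\E[\Reg^K]=O\Big(d\sqrt{V\log K}+\sqrt{dV\log K\,\log(1+K/V)}+d\log^2K\Big)
\end{equation}
(Theorem~\ref{thm:upper}). The algorithm does not know $V$. At $V=K$ the bound is $O(d\sqrt{K\log K})$, which is the exact worst-case rate for changing action sets. Adapting to the variance therefore costs only a constant factor in the worst case.

\paragraph{Lower Bound.} No algorithm improves on \eqref{eq:rate}, even if it knows $V$ (Theorem~\ref{thm:minimax}). In particular, no regret bound can depend on $d$ and $V$ alone. An algorithm that adapts to the variance must pay $\Omega(d\log^2K)$ even on a noiseless instance (Remark~\ref{rem:noiseless}).

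\paragraph{Reward Range.} Both bounds extend to rewards in $[-R,R]$ for every $R\in[1,\infty]$. Given a bound $V$ on the total variance, the range enters only through $\min\{R,\sqrt{V/\log K}\}$. Boundedness can then be dropped, without revealing any individual variance and without assuming higher moments.

\subsection{Main Difficulties and Technical Innovations}\label{sec:tech}

\paragraph{Limitations of Layered Confidence Sets.}
The algorithms above use about $\log K$ layers. In SAVE, a layer that collects variance $V_i$ has a normalized confidence radius of order $\sqrt{V_i\log K}+\log K$. The elliptical potential lemma multiplies this by $d\log K$, and summing over the layers gives $d\sqrt V\log^2K+d\log^3K$. To reach \eqref{eq:rate} we must avoid the layers. We must also make the cost of confidence \emph{add} to the dimension instead of multiplying it.

\paragraph{Forgetting Driven by the Residual.}
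We keep a single ellipsoid of constant radius. Each observation moves its center by a step $s_k$ proportional to the residual. The move can add about $s_k^2$ to the squared error, so we inflate the ellipsoid by a factor $1+\Theta(s_k^2)$. Noise is then paid for in volume, at a price of $O(ds_k^2)$ in the log-determinant. No individual variance is estimated.

\paragraph{Directional Forgetting.}
To control the $\iota$-th moment of the error, we must also offset its martingale fluctuations. Inflating the whole ellipsoid for this purpose would cost $d\iota s_k^2$. The fluctuation in round $k$, however, involves only the error along the played action. Inflating that one direction suffices and costs $O(\iota s_k^2)$, so the total price is $O((d+\iota)s_k^2)$.

\paragraph{A Falling Confidence Level.}
A purely optimistic learner may never recover when its confidence set fails, which suggests taking $\iota\approx\log K$. We add a quadratic term to the bonus, which limits the loss per round during a failure. We also forget at a small constant rate, which limits the duration of a failure. With both in place, $\iota\approx1+\log(K/V)$ is enough.

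\section{Related Work}\label{sec:rel}

\paragraph{Linear Bandits.}
The standard optimistic algorithm has regret $O(d\sqrt K\log K)$ \citep{abbasi11}. For changing action sets, \citet{li19} proved an $\Omega(d\sqrt{K\log K})$ lower bound using a parameter with many scales. Our lower bounds borrow this device, and the first term of \eqref{eq:rate} is essentially their bound with the noise rescaled. Nearly matching upper bounds without variance adaptation appear in \citet{li21} and \citet{zhang22}.

\paragraph{Variance-Aware Bounds.}
Revealed variances are treated by \citet{zhou21}, \citet{zhou22} and \citet{ligu25}. For hidden variances, the closest works are \citet{zhang21}, \citet{kim22}, \citet{zhao23} and \citet{jun24}; the last gives an optimistic algorithm with the same $\widetilde O$ rate as SAVE. \citet{jia24} showed that the problem becomes harder when the variance may depend on the chosen action, and our lower bounds use this freedom. For a fixed action set, quantities smaller than the total variance can govern the sample complexity \citep{zhao26}. Our action sets are arbitrary.

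\paragraph{Heavy Tails.}
\citet{lisun23} and \citet{huang23} obtain $\widetilde O(d\sqrt V)$-type bounds for unbounded rewards when each variance is revealed. \citet{ye25} allow hidden variances under a fourth-moment condition, with leading term $\widetilde O(d^{3/2}\sqrt V)$ in the linear case. For unbounded rewards we assume instead a known bound on the total variance, so the assumptions are not comparable. Truncated rewards and lower bounds based on rare spikes are standard in this area \citep{bubeck13}.

\paragraph{Origins of the Techniques.}
Our update is a form of the online Newton step \citep{hazan07}, and tracking the estimation error by a one-step recursion goes back to \citet{dani08}. Down-weighting samples according to their uncertainty appears in \citet{he22} and \citet{zhao23}. Residual-dependent forgetting \citep{fortescue81} and directional forgetting \citep{kulhavy87} are old devices for tracking parameters in adaptive control. The volume argument follows the pattern of the ellipsoid method, as used for example by \citet{cohen20}. Quadratic bonuses appear in \citet{jun17} and \citet{oh26}; the latter also describes a linear-plus-quadratic bonus due to Simchi-Levi and coauthors. What is new here is a calibration of these devices under which the error obeys moment bounds that do not involve the variances.

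\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The point of $[-b,b]$ nearest to $y$ is $\clip(y,b)$. We assume $K\ge3$ and write $L=\ln K>1$. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants only.

\paragraph{Linear Bandits.}
An environment fixes $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $k\in[K]$ it presents a nonempty compact subset $\A_k$ of the Euclidean unit ball. The learner picks $x_k\in\A_k$ and observes $r_k=x_k^\top\theta^*+\varepsilon_k$. Let $\F_k$ contain everything that precedes $r_k$, including $x_k$, and let $\E_k=\E[\,\cdot\mid\F_k]$. We assume $\E_k[\varepsilon_k]=0$ and put
\[
\sigma_k^2=\E_k[\varepsilon_k^2],\qquad V_K=\sum_{k=1}^K\sigma_k^2,\qquad
\Reg^K=\sum_{k=1}^K\Big(\max_{x\in\A_k}x^\top\theta^*-x_k^\top\theta^*\Big).
\]
Action sets and noise laws may depend on the past, and the noise law may depend on $x_k$. The variances are never revealed.

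\begin{assum}[Clipping level]\label{as:tail}
The learner is given $b\ge1$ such that $\sum_{k=1}^K\E_k[(|r_k|-b)_+]\le bL$ almost surely.
\end{assum}

\citet{zhang21} assume $|r_k|\le1$. In that case the sum vanishes for $b=1$.

\section{Algorithm and Theory for Linear Bandits}\label{sec:bandit}

\begin{algorithm}[t]
\caption{REFUL: \textbf{Re}sidual-Driven \textbf{F}orgetting with \textbf{U}pper Confidence Bounds for \textbf{L}inear Bandits}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $c_0=2^{15}$, $\lambda=\max\{4,\log_2(K/L^3)\}$, $k=1$. Stop after $K$ rounds.
\FOR{epoch $j=0,1,2,\dots$}
\STATE Set $\iota=\max\{4,\lambda-2j\}$, \ $\eta=2^{-j}/(c_0\lambda b)$, \ $\nu=c_0(d+\iota)b^2\eta$, \ $\Gamma=dL/(d+\iota)$.
\STATE Let $\phi(w)=4w+w^2/\nu$. Reset $\theta_k=0$ and $\Lambda_k=I$.
\REPEAT
\STATE \textbf{Action Selection:} play $x_k\in\argmax_{x\in\A_k}\big\{x^\top\theta_k+\phi(\|x\|_{\Lambda_k^{-1}})\big\}$ and observe $r_k$.
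\STATE \textbf{Ellipsoid Update} (if $x_k=0$, every quotient by $w_k$ is read as $0$):
\STATE $w_k=\|x_k\|_{\Lambda_k^{-1}}$, \ $u_k=x_k/w_k$, \ $a_k=\eta\min\{1,\phi(w_k)\}$, \ $q_k=a_k/w_k$.
\STATE $\hat r_k=\clip(x_k^\top\theta_k,1)$, \ $s_k=q_k\big(\clip(r_k,b)-\hat r_k\big)$, \ $\gamma_k=2s_k^2+L/K$.
\STATE $\tilde\theta_k=\theta_k+\frac{\hat r_k-x_k^\top\theta_k}{w_k}\Lambda_k^{-1}u_k$, \ $\theta_{k+1}=\tilde\theta_k+s_k\Lambda_k^{-1}u_k$.
\STATE $\Lambda_{k+1}=\big(\Lambda_k+(a_k-8\iota s_k^2)u_ku_k^\top\big)/(1+\gamma_k)$. Increase $k$ by one.
\UNTIL{the sum of the squared steps $s^2$ in this epoch is at least $\Gamma$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main result is the following guarantee for Algorithm~\ref{alg}. The complete proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:tail}, for all $d\ge1$, $K\ge3$ and every $V>0$ with $\E[V_K]\le V$, Algorithm~\ref{alg} satisfies
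\[
\E[\Reg^K]=O\Big(d\sqrt{V\ln K}+\sqrt{dV\ln K\,\ln(1+Kb^2/V)}+db\ln^2K\Big).
\]
\end{theorem}

The algorithm uses only $d$, $K$ and $b$. Taking $b=1$ gives \eqref{eq:rate}.

\subsection{Main Algorithm}
The pair $(\theta_k,\Lambda_k)$ describes an ellipsoid, and $w_k$ is its width along the played action. The center is first projected onto the slab $\{\theta:|x_k^\top\theta|\le1\}$, which contains $\theta^*$. It then takes a Newton-type step of signed length $s_k$.

The matrix update has three parts. The term $a_k$ narrows the ellipsoid along $x_k$, in proportion to the bonus of that round. The term $-8\iota s_k^2$ is the directional forgetting. The divisor $1+\gamma_k$ forgets in all directions. The update is a rescaled rank-one change, so $\Lambda_k^{-1}$ can be maintained with $O(d^2)$ time and memory. For a finite action set, choosing $x_k$ takes $O(d^2|\A_k|)$ time.

An epoch ends when the residuals have used up a log-volume budget of order $dL$. This is evidence that the noise is too large for the current step size. The algorithm then halves $\eta$, lowers $\iota$ and starts again.

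\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}
Fix an epoch that is started, condition on the history before it, and number its rounds $1,\dots,T$. The index $T+1$ refers to the values after the last update and before any reset. We call the epoch \emph{completed} if $\sum_{k\le T}s_k^2\ge\Gamma$. Define
\[
\Phi_k=\|\theta^*-\theta_k\|_{\Lambda_k}^2,\qquad U_k=1+\Phi_k,\qquad g_k=u_k^\top(\theta^*-\tilde\theta_k).
\]
The first lemma is deterministic. It takes the place of the elliptical potential lemma.

\begin{lemma}[Volume]\label{lem:volume}
We have $\sum_{k\le T}\gamma_k\le5L$ and $\sum_{k\le T}a_k\le70dL$.
\end{lemma}

The main step is the recursion $(1+\gamma_k)U_{k+1}\le U_k+Y_k+2\gamma_k$, for an explicit increment $Y_k$. Because of the directional forgetting, $\E_k[e^{\iota Y_k/U_k}]\le1$ up to the clipping bias. The recursion bounds $U_{k+1}$ by a convex combination of $U_k+Y_k$ and the constant $2$, so it can be raised to the power $\iota$. This gives the next lemma.

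\begin{lemma}[Error]\label{lem:error}
We have $\E\sum_{k\le T}U_k^\iota\le7K4^\iota$ and $\E\sum_{k\le T}a_kg_k^2\le32L$.
\end{lemma}

The regret of round $k$ is at most $2a_k/\eta+8\nu(U_k/16)^\iota$. The two lemmas above control the two terms.

\begin{lemma}[Regret of an epoch]\label{lem:epoch}
The expected regret of the epoch is at most $141dL/\eta$.
\end{lemma}

None of these bounds involves the variances. They enter only through the number of epochs.

\begin{lemma}[Restarts]\label{lem:restart}
Let $v=\Gamma/(256\eta^2)$. The probability that the epoch is completed and $V_K\le v$ is at most $1/4$.
\end{lemma}

The last epoch therefore typically has $1/\eta=O\big(bL+\sqrt{V(d+\iota)/(dL)}\big)$, where $\iota$ can be taken of order $1+\ln(1+Kb^2/V)$. The bounds of Lemma~\ref{lem:epoch} grow geometrically, and their sum gives the theorem.

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}

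For $R\in[1,\infty]$, let $\Reg^*(d,K,V,R)$ be the minimax expected regret over all environments in which $|r_k|\le R$ for all $k$ and $V_K\le V$, almost surely. The learner may be randomized and may know all four parameters.

\begin{theorem}\label{thm:minimax}
There is a universal constant $K_0$ with the following property. Let $d\ge2$, $K\ge\max\{K_0,d^5\}$, $\ln K\le V\le K$ and $R\in[1,\infty]$, and put $\rho=\min\{R,\sqrt{V/\ln K}\}$. Then
\[
\Reg^*(d,K,V,R)=\Theta\Big(d\sqrt{V\ln K}+\sqrt{dV\ln K\,\ln(1+K\rho^2/V)}+d\rho\ln^2K\Big).
\]
In particular, \eqref{eq:rate} is the minimax rate for $R=1$, and the rate for $R=\infty$ is $\Theta(d\sqrt V\ln^{3/2}K)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In each hard instance, the learner must examine $d-1$ coordinates at $\Theta(\ln K)$ scales. The three terms have different causes.
\begin{enumerate}
\item \emph{Estimation.} Each scale is a fresh linear bandit with variance budget about $V/\ln K$.
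\item \emph{Confidence.} An action that is not played adds nothing to $V_K$. Wrongly abandoning a good action can therefore cost much more than testing it, by a factor polynomial in $K\rho^2/V$. Each test needs a correspondingly small error probability.
\item \emph{Rare rewards.} An action that looks noiseless and slightly bad may be good because of rare spikes of height about $\rho$. Ruling this out costs about $\rho\ln K$ for each coordinate and scale.
\end{enumerate}

\begin{remark}\label{rem:noiseless}
For $R=1$, the third construction gives a dichotomy. Every learner has expected regret $\Omega(d\ln^2K)$ in a noiseless environment, or $\Omega(dK^{1/100})$ in an environment with $V_K\le\ln K$. For learners that adapt to the variance, \eqref{eq:rate} is therefore also sharp when $V<\ln K$.
\end{remark}

\section{Discussions}\label{sec:disc}

A single ellipsoid that forgets at the right rate attains the minimax regret under unknown variances. For rewards in $[-1,1]$, our gain over \citet{zhao23} lies in the logarithmic factors, and Theorem~\ref{thm:minimax} shows that only a constant factor remains.

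The results have some limitations. The lower bound assumes $K\ge d^5$, and we expect the logarithms to change as $K$ approaches $d^2$. Our constants were chosen for short proofs and are too large for practical use. For unbounded rewards, the clipping level is set using a bound on $V_K$. Finally, we have not treated the second result of \citet{zhang21}, on linear mixture MDPs. There the policy is fixed during an episode while the ellipsoid keeps changing, so a further argument would be needed.

\appendix

\section{Technical Lemmas}

\begin{lemma}[\citealp{cesa07}]\label{lem:log}
For $y\ge-1/2$ we have $\ln(1+y)\ge y-y^2$.
\end{lemma}
\begin{proof}
The difference of the two sides has derivative $y(1+2y)/(1+y)$. On $[-1/2,\infty)$ it is therefore smallest at $y=0$, where it vanishes.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $T\in[K]$ be random with $\{k\le T\}\in\F_k$ for all $k$. Let $Z_k,h_k,A_k,D_k$ be bounded nonnegative random variables, with $Z_k$ and $h_k$ being $\F_k$-measurable. Suppose that $\sum_{k\le T}h_k\le\bar h$ for a constant $\bar h$, and that on $\{k\le T\}$,
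\[
\E_k[Z_{k+1}+A_k]\le e^{h_k}Z_k+\E_k[D_k].
\]
Then $\E\sum_{k\le T}A_k\le e^{\bar h}\,\E\big[Z_1+\sum_{k\le T}D_k\big]$.
\end{lemma}
\begin{proof}
Let $M_k=\exp(-h_1-\dots-h_k)$. Multiply the hypothesis by the $\F_k$-measurable variable $M_k\I\{k\le T\}$, take expectations and sum over $k$. The terms $M_{k-1}Z_k$ telescope, leaving
\[
\E\Big[M_TZ_{T+1}+\sum_{k\le T}M_kA_k\Big]\le\E\Big[Z_1+\sum_{k\le T}M_kD_k\Big].
\]
The claim follows because $e^{-\bar h}\le M_k\le1$ for $k\le T$.
\end{proof}

\begin{lemma}\label{lem:test}
(a) If $\KL(P\|Q)\le\ell$ and $P(E)\ge1/2$, then $Q(E)\ge e^{-2\ell}/4$.

(b) Two laws on $\{-h,h\}$ with means $\mu,\mu'\in[-h/2,h/2]$ have KL divergence at most $\frac43(\mu-\mu')^2/h^2$.
\end{lemma}
\begin{proof}
For (a), data processing and the bound $\ln2$ on the binary entropy give $\ell\ge P(E)\ln(1/Q(E))-\ln2$. For (b), the KL divergence is at most the $\chi^2$ divergence, which equals $(\mu-\mu')^2/(h^2-\mu'^2)$.
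\end{proof}

\section{Missing Proofs in Section~\ref{sec:bandit}}\label{app:upper}

Until Section~\ref{app:final} we work inside one epoch, with the conventions of Section~\ref{sec:sketch}. The event $\{k\le T\}$ belongs to $\F_k$, and $w_k,a_k,q_k,g_k,U_k$ are $\F_k$-measurable. If $x_k=0$, then $a_k=q_k=s_k=g_k=0$ and $u_k=0$, and the one-step bounds below hold trivially.

\subsection{Elementary Bounds}
We have $L/4\le\lambda\le4L$. The lower bound is clear for $L\le16$, and for $L\ge16$ it follows from $3\ln L\le3L/4$. Also $\iota\le\lambda\le\iota+2j\le2^j\iota$. Hence
\begin{equation}\label{eq:Gamma}
\frac15\le\frac L{1+\iota}\le\Gamma\le L,\qquad
\frac{\eta^2}{\nu}=\frac1{c_0^2\lambda b^3\,2^j(d+\iota)}\le\frac1{(c_0\lambda b)^2}.
\end{equation}
By definition, $q_k=\eta\min\{1/w_k,\,4+w_k/\nu\}$. Treating $w_k\ge\sqrt\nu$ and $w_k<\sqrt\nu$ separately gives $q_k\le4\eta+\eta/\sqrt\nu$. Since $|s_k|\le2bq_k$, we obtain
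\begin{equation}\label{eq:small}
a_k\le\eta\le\frac1{c_0},\qquad q_k\le\frac5{c_0\lambda b},\qquad \iota|s_k|\le\frac{10}{c_0}.
\end{equation}
In particular, $a_k$ and $8\iota s_k^2$ both lie in $[0,1/6]$. As $\|u_k\|_{\Lambda_k^{-1}}=1$, every $\Lambda_k$ is positive definite by induction.

The point $\tilde\theta_k$ is the projection of $\theta_k$, in the norm $\|\cdot\|_{\Lambda_k}$, onto a slab that contains $\theta^*$. It satisfies $x_k^\top\tilde\theta_k=\hat r_k$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:proj}
g_k^2\le\|\theta^*-\tilde\theta_k\|_{\Lambda_k}^2\le\Phi_k,\qquad 2|g_k|\le1+g_k^2\le U_k.
\end{equation}
Put $\xi_k=\clip(r_k,b)-x_k^\top\theta^*$. Since $|x_k^\top\theta^*|\le1\le b$, we have
\begin{equation}\label{eq:s}
s_k=q_k\xi_k+a_kg_k,\qquad|\xi_k|\le\min\{|\varepsilon_k|,2b\}.
\end{equation}
Finally, let $h_k=q_k\E_k[(|r_k|-b)_+]$, so that $|\E_k[q_k\xi_k]|\le h_k$. By \eqref{eq:small}--\eqref{eq:s} and Assumption~\ref{as:tail},
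\begin{equation}\label{eq:drift}
\E_k[-2s_kg_k]\le-2a_kg_k^2+h_kU_k,\qquad\sum_{k\le T}h_k\le\frac{5L}{c_0\lambda}\le\ln2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:volume}}
\begin{proof}
By the stopping rule, \eqref{eq:Gamma} and \eqref{eq:small}, we have $\sum_{k\le T}s_k^2\le\Gamma+s_T^2\le2\Gamma$. Hence $\sum_{k\le T}\gamma_k\le4\Gamma+L\le5L$.

The matrix determinant lemma and Lemma~\ref{lem:log} give
\[
\ln\frac{\det\Lambda_{k+1}}{\det\Lambda_k}=\ln(1+a_k-8\iota s_k^2)-d\ln(1+\gamma_k)
\ge\frac{a_k}2-16\iota s_k^2-2ds_k^2-\frac{dL}K.
\]
We sum over the epoch and use $16(d+\iota)\cdot2\Gamma=32dL$ to get
\begin{equation}\label{eq:vol}
\frac12\sum_{k\le T}a_k\le\ln\det\Lambda_{T+1}+33dL.
\end{equation}
Since $w_k\ge\|x_k\|_2/\sqrt{\tr\Lambda_k}$ and $q_k\le1$,
\[
\tr\Lambda_{k+1}\le\tr\Lambda_k+q_k\frac{\|x_k\|_2^2}{w_k}\le\tr\Lambda_k+\sqrt{\tr\Lambda_k}.
\]
Thus $\sqrt{\tr\Lambda_k}$ grows by at most $1/2$ per round, and $\sqrt{\tr\Lambda_{T+1}}\le\sqrt d+K/2\le\sqrt d\,K$. The AM--GM inequality gives $\ln\det\Lambda_{T+1}\le2dL$. Substituting this in \eqref{eq:vol} finishes the proof.
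\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}
\begin{proof}
We drop the index $k$. Expanding the update gives
\[
(1+\gamma)\Phi_{k+1}=\|\theta^*-\tilde\theta\|_\Lambda^2-2sg+s^2+(a-8\iota s^2)(g-s)^2.
\]
We use \eqref{eq:proj} and the bounds $\frac12g^2-s^2\le(g-s)^2\le\frac54g^2+5s^2$. They yield
\[
(1+\gamma)\Phi_{k+1}\le\Phi+Y+(1+5a+8\iota s^2)s^2,\qquad
Y:=-2sg-4\iota s^2g^2+\tfrac54ag^2.
\]
Since $5a+8\iota s^2\le1$ and $2s^2\le\gamma$, adding $1+\gamma$ to both sides gives
\begin{equation}\label{eq:rec}
(1+\gamma)U_{k+1}\le U+Y+2\gamma.
\end{equation}
Note that $U_1\le2$ and $Y\le U$, so all the $U_k$ are bounded random variables.

\emph{First moment.} By \eqref{eq:drift} and \eqref{eq:rec},
\[
\E_k\big[U_{k+1}+\tfrac34ag^2\big]\le e^hU+2\E_k[\gamma].
\]
Lemmas~\ref{lem:sum} and~\ref{lem:volume} give $\frac34\E\sum_{k\le T}a_kg_k^2\le2(2+10L)\le24L$. This is the second claim.

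\emph{Higher moment.} Let $y=-2\iota sg/U$. By \eqref{eq:small} and \eqref{eq:proj}, $|y|\le\iota|s|\le1/2$. Moreover,
\[
\frac{\iota Y}U=y-Uy^2+\frac{5\iota ag^2}{4U}\le y-y^2+\frac{5\iota ag^2}{4U}.
\]
By Lemma~\ref{lem:log} and \eqref{eq:drift},
\begin{equation}\label{eq:mgf}
\E_k\big[e^{\iota Y/U}\big]\le e^{5\iota ag^2/(4U)}\,\big(1+\E_k[y]\big)
\le\exp\Big(\frac{5\iota ag^2}{4U}-\frac{2\iota ag^2}U+\iota h\Big)\le e^{\iota h}.
\end{equation}
Since $U+Y\le Ue^{Y/U}$, inequality \eqref{eq:rec} implies
\[
U_{k+1}\le\frac1{1+\gamma}\cdot Ue^{Y/U}+\frac\gamma{1+\gamma}\cdot2.
\]
By convexity of $z\mapsto z^\iota$, we get $(1+\gamma)U_{k+1}^\iota\le U^\iota e^{\iota Y/U}+2^\iota\gamma$. We bound $\gamma\ge L/K$ on the left, take conditional expectations and apply \eqref{eq:mgf}:
\[
\E_k\Big[U_{k+1}^\iota+\frac LKU_{k+1}^\iota\Big]\le e^{\iota h}U^\iota+2^\iota\E_k[\gamma].
\]
Lemma~\ref{lem:sum} with $\bar h=\iota\ln2$, together with Lemma~\ref{lem:volume}, now gives
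\[
\frac LK\,\E\sum_{k\le T}U_{k+1}^\iota\le2^\iota\big(2^\iota+5L\,2^\iota\big)\le6L\,4^\iota.
\]
Multiplying by $K/L$ and adding $U_1^\iota\le2^\iota$ proves the first claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Let $x$ be any vector and $w=\|x\|_{\Lambda_k^{-1}}$. By the Cauchy--Schwarz and AM--GM inequalities,
\[
|x^\top(\theta^*-\theta_k)|\le4w+\big(\sqrt{\Phi_k}-4\big)_+w\le\phi(w)+\frac\nu4\big(\sqrt{\Phi_k}-4\big)_+^2\le\phi(w)+4\nu(U_k/16)^\iota.
\]
The last step uses $(\sqrt{\Phi_k}-4)_+^2\le U_k\I\{U_k\ge16\}$. Apply this bound to an optimal action and to $x_k$. By the choice of $x_k$, the regret of round $k$ is at most $2\phi(w_k)+8\nu(U_k/16)^\iota$. It is also at most $2$, and hence at most $2a_k/\eta+8\nu(U_k/16)^\iota$.

By Lemmas~\ref{lem:volume} and~\ref{lem:error}, the expected regret of the epoch is at most $140dL/\eta+56\nu K4^{-\iota}$. We have $d+\iota\le d\,2^\iota$ and $4^{-j}K\le2^\iota L^3$. Therefore
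\[
\eta\nu K4^{-\iota}=\frac{(d+\iota)\,4^{-j}K}{c_0\lambda^24^\iota}\le\frac{dL^3}{c_0\lambda^2}\le\frac{16dL}{c_0},
\]
so $56\nu K4^{-\iota}\le dL/\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:restart}}
\begin{proof}
From $q_k\le4\eta+\eta w_k/\nu$ and $q_kw_k=a_k$ we get
\[
q_k^2\le4\eta q_k+\frac{\eta a_k}\nu\le\frac{q_k^2}2+8\eta^2+\frac{\eta a_k}\nu.
\]
Thus $q_k^2\le16\eta^2+2\eta a_k/\nu$. By \eqref{eq:s}, $a_k\le\eta$ and the definition of $\nu$,
\begin{equation}\label{eq:s2}
s_k^2\le2q_k^2\xi_k^2+2a_k^2g_k^2\le32\eta^2\varepsilon_k^2+\frac{16a_k}{c_0(d+\iota)}+2\eta a_kg_k^2.
\end{equation}
Let $\chi_k=\I\{k\le T,\ \sigma_1^2+\dots+\sigma_k^2\le v\}$. This indicator is $\F_k$-measurable, so $\E\sum_k\chi_k\varepsilon_k^2\le v$. Combining \eqref{eq:s2} with Lemmas~\ref{lem:volume} and~\ref{lem:error} gives
\[
\E\sum_k\chi_ks_k^2\le\frac\Gamma8+\frac{1120\,\Gamma}{c_0}+64\eta L\le\frac\Gamma8+\frac{2400\,\Gamma}{c_0}\le\frac\Gamma4,
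\]
where we used $\eta L\le4/c_0\le20\Gamma/c_0$. If the epoch is completed and $V_K\le v$, then $\sum_k\chi_ks_k^2\ge\Gamma$. Markov's inequality proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}
\begin{proof}
Write $\eta_j,\iota_j,v_j$ for the parameters of epoch $j$, and let $p_j$ be the probability that this epoch is started. At most $K$ epochs are started, so $S=\sum_jp_j/\eta_j$ is finite. Lemma~\ref{lem:epoch} gives $\E[\Reg^K]\le141dLS$.

By Lemma~\ref{lem:restart}, $p_{j+1}\le p_j/4+\Pr[V_K>v_j]$. Since $\eta_{j+1}=\eta_j/2$,
\begin{equation}\label{eq:S}
S\le\frac1{\eta_0}+\frac S2+2\,\E\sum_j\frac{\I\{V_K>v_j\}}{\eta_j}.
\end{equation}
Let $F(z)=z\big(d+\ln(1+Kb^2/z)\big)$, with $F(0)=0$. We claim that $V_K>v_j$ implies
\begin{equation}\label{eq:claim}
\eta_j^{-2}\le c_0^2\,F(V_K)/(dL).
\end{equation}
If $4^j\lambda^2b^2\le V_K/L$, this is immediate from the definition of $\eta_j$. Otherwise $4^{-j}K/L^3\le16Kb^2/V_K$, and so
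\[
\iota_j=\max\{4,\log_2(4^{-j}K/L^3)\}\le4+\log_2(1+Kb^2/V_K).
\]
In this case $V_K>v_j$ gives $\eta_j^{-2}<256V_K(d+\iota_j)/(dL)\le1280F(V_K)/(dL)$. This proves \eqref{eq:claim}.

The numbers $1/\eta_j$ double with $j$, so the sum in \eqref{eq:S} is at most $2c_0\sqrt{F(V_K)/(dL)}$. Also $1/\eta_0\le4c_0bL$. Solving \eqref{eq:S} for $S$ gives
\[
\E[\Reg^K]=O\Big(dbL^2+\E\sqrt{dL\,F(V_K)}\Big).
\]
The function $F$ is concave and increasing, and hence so is $\sqrt F$. Jensen's inequality lets us replace $V_K$ by $V$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:minimax}. Its hypotheses imply $1\le\rho\le\sqrt K$.

\subsection{The Upper Bound}
If $\rho=R$, then Assumption~\ref{as:tail} holds with $b=\rho$. Otherwise $\rho=\sqrt{V/L}$, and we take $b=2\rho$. Then
\[
(|r_k|-b)_+\le(|\varepsilon_k|-\rho)_+\le\varepsilon_k^2/(4\rho),
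\]
so the sum in Assumption~\ref{as:tail} is at most $V/(4\rho)\le bL$. In both cases Theorem~\ref{thm:upper} gives the claimed bound.

\subsection{Common Setup for the Lower Bounds}
It suffices to prove each of the three terms separately. Fix a learner. Inequalities stated for large $K$ hold for all $K\ge K_0$, where $K_0$ is universal. Let
\[
m=d-1,\qquad J=\lfloor L/20\rfloor,\qquad B=mJ,\qquad N=\lfloor K/B\rfloor.
\]
Then $m\le K^{0.2}$, $4^J\le K^{0.07}$ and $B\le K^{0.2}L$. Let $\ve_0,\dots,\ve_m$ be the standard basis of $\mathbb R^d$. The action $0$ always pays exactly $0$, and rounds not used by a construction have action set $\{0\}$.

\paragraph{Blocks.} A \emph{block schedule} with actions $z_{j,i}$ and quota $n$ consists of $B$ blocks of $N$ rounds, indexed by $(j,i)\in[J]\times[m]$ in lexicographic order. In block $(j,i)$ the action set is $\{0,z_{j,i}\}$ until $z_{j,i}$ has been played $n$ times, and $\{0\}$ afterwards. Let $E_{j,i}$ be the event that the quota is reached. Suppose $z_{j,i}$ has mean $\mu$. If $\mu<0$, the block has regret at least $n|\mu|$ on $E_{j,i}$. If $\mu>0$, it has regret at least $(N-n)\mu$ on $E_{j,i}^c$.

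\paragraph{A Parameter with Many Scales.} The first two constructions use an integer $n$ and positive numbers $h,\ell,t$ with
\begin{equation}\label{eq:par}
n\ge K^{0.7},\qquad h\le2K^{0.025},\qquad\ell\le L,\qquad t=h\sqrt{\ell/(6n)}.
\end{equation}
Draw independent uniform signs $\omega_{j,i}$ for $(j,i)\in[J]\times[m]$, and set
\[
\theta^*=\frac{\ve_0}2+\frac1{\sqrt m}\sum_{i=1}^m\sum_{j=1}^J4^{-j}\omega_{j,i}\,\ve_i,\qquad
y_{j,i}=t\,4^j\Big(\sqrt m\,\ve_i-2\sum_{j'<j}4^{-j'}\omega_{j',i}\,\ve_0\Big).
\]
Then $\|\theta^*\|_2\le1$ and
\begin{equation}\label{eq:mean}
y_{j,i}^\top\theta^*=t\sum_{j'\ge j}4^{j-j'}\omega_{j',i}.
\end{equation}
This number has the sign of $\omega_{j,i}$ and absolute value in $[2t/3,4t/3]$.

Every action offered at scale $j$ will have the form $\sum_i\alpha_iy_{j,i}$ with $\alpha\in\{-1,0,1\}^m$. Its norm is at most $2mt4^J$, and its mean is at most $4mt/3$ in absolute value. By \eqref{eq:par}, $mt/h\le\sqrt L\,K^{-0.15}$. For large $K$, the norm is therefore at most $1$ and the mean lies in $[-h/2,h/2]$. A nonzero action pays a reward in $\{-h,h\}$ with the required mean, so its variance is at most $h^2$.

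The scales are visited in increasing order. In both constructions, for each $j$ and $i$, at most $n$ rounds of scale $j$ play an action with $\alpha_i\ne0$. Fix all signs except $\omega_{j,i}$. Let $P_+$ and $P_-$ be the laws of the learner's observations and actions up to the end of scale $j$, for the two values of $\omega_{j,i}$. The rule that generates the action sets in these rounds does not involve $\omega_{j,i}$. By \eqref{eq:mean}, flipping this sign changes a mean at scale $j'\le j$ by $2t4^{j'-j}|\alpha_i|$. The chain rule and Lemma~\ref{lem:test}(b) give
\begin{equation}\label{eq:kl}
\KL(P_-\|P_+)\le\sum_{j'\le j}n\cdot\frac43\cdot\frac{4t^216^{j'-j}}{h^2}\le\frac{6nt^2}{h^2}=\ell.
\end{equation}
We will bound the regret averaged over $\omega$. Some fixed $\omega$ then attains the same bound.

\subsection{The Estimation Term}
Take $n=\lfloor K/J\rfloor$, $h=\sqrt{V/K}$ and $\ell=1$. Then \eqref{eq:par} holds for large $K$, and we have $|r_k|\le1$ and $V_K\le V$. Scale $j$ lasts $n$ rounds and has action set $\{\sum_i\alpha_iy_{j,i}:\alpha\in\{-1,1\}^m\}$.

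In a round of scale $j$, each coordinate with $\alpha_i\ne\omega_{j,i}$ adds at least $4t/3$ to the regret. By \eqref{eq:kl} and Lemma~\ref{lem:test}(a), either $P_-(\alpha_i=1)\ge1/2$ or $P_+(\alpha_i=-1)\ge e^{-2}/4$. Each coordinate is therefore wrong with probability at least $e^{-2}/8$. The expected regret is
\[
\Omega(Jnmt)=\Omega\big(mJh\sqrt n\big)=\Omega\big(d\sqrt{VL}\big).
\]

\subsection{The Confidence Term}
Let $G=(K\rho^2/V)^{1/20}$, so that $1\le G\le K^{0.05}$. If $G<2$, the second term of the theorem is $O(d\sqrt{VL})$ and there is nothing to prove. Assume $G\ge2$. Use the block schedule with actions $y_{j,i}$ and
\[
n=\lfloor N/G\rfloor,\qquad h=\sqrt{V/(Bn)},\qquad\ell=\tfrac12\ln G.
\]
For large $K$ we have $n\ge K/(4BG)\ge K^{0.7}$ and $h^2\le4GV/K$. The latter bound is at most $4K^{0.05}$, so \eqref{eq:par} holds. It also equals $4\rho^2G^{-19}\le\rho^2$, so $|r_k|\le R$. Finally, $V_K\le Bnh^2=V$.

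Consider block $(j,i)$ and fix the other signs. If $P_-(E_{j,i})\ge1/2$, the expected regret of the block under $P_-$ is at least $tn/3$. Otherwise, \eqref{eq:kl} and Lemma~\ref{lem:test}(a) give $P_+(E_{j,i}^c)\ge1/(4G)$. Since $N-n\ge nG/2$, the expected regret of the block under $P_+$ is then at least $tn/12$. In either case the average over $\omega_{j,i}$ is at least $tn/24$. Summing over the blocks gives
\[
\frac{Btn}{24}=\frac1{24}\sqrt{\frac{BV\ell}6}=\Omega\Big(\sqrt{dVL\ln(1+K\rho^2/V)}\Big).
\]

\subsection{The Rare-Reward Term and Remark~\ref{rem:noiseless}}
This construction does not use the signs or \eqref{eq:par}. Let
\[
n=\lceil K^{0.55}\rceil,\qquad h=\rho/2,\qquad\ell=L/200,\qquad t=h\ell/n.
\]
Use the block schedule with quota $n$ and actions $z_{j,i}=-2t\,\ve_0+2^{j-J-1}\ve_i$. Since $t\le LK^{-0.05}$ and $2^J\le K^{0.035}$, we have $2^{J+1}t\le1/2$ for large $K$. The actions and the parameters below therefore lie in the unit ball.

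In the \emph{null} environment, $\theta^*=\ve_0/2$ and every $z_{j,i}$ pays exactly $-t$. This environment is noiseless.

In the \emph{alternative} $(j,i)$, we set $\theta^*=\ve_0/2+2^{J-j+2}t\,\ve_i$ and end the schedule after block $(j,i)$. For $j'\le j$, a play of $z_{j',i}$ pays $-t+hZ$, where $Z$ is a fresh Bernoulli variable with mean $2^{j'-j+1}t/h$. Every other nonzero action pays $-t$. These rewards have the required means, and $z_{j,i}$ has mean $+t$. All rewards lie in $[-\rho,\rho]$.

Draw the $jn$ Bernoulli variables of the alternative in advance, independently of the learner's randomness. Each has mean at most $2\ell/n\le1/2$, and their means sum to at most $4nt/h=4\ell$. Hence $V_K\le4\ell h^2\le V$. Since $1-p\ge e^{-2p}$ for $p\le1/2$, all of them are zero with probability at least $e^{-8\ell}=K^{-0.04}$. On this event, the interaction through block $(j,i)$ is the same as in the null environment.

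Note that $Bnt=mJ\rho L/400=\Theta(d\rho L^2)$. There are two cases.
\begin{itemize}
\item Every $E_{j,i}$ has probability at least $1/2$ in the null environment. Then the expected regret there is at least $Bnt/2=\Omega(d\rho L^2)$.
\item Some $E_{j,i}$ has probability less than $1/2$ in the null environment. Then $E_{j,i}^c$ has probability at least $K^{-0.04}/2$ in the alternative $(j,i)$. For large $K$,
\[
\frac N{Bn}\ge\frac K{2B^2n}\ge\frac{K^{0.05}}{4L^2},
\]
and in particular $N-n\ge N/2$. The expected regret in this alternative is thus at least
\[
\frac14K^{-0.04}Nt\ge\frac{K^{0.01}}{16L^2}\,Bnt=\Omega\big(d\rho K^{0.01}\big).
\]
\end{itemize}
In both cases the regret is $\Omega(d\rho L^2)$, which completes the proof of Theorem~\ref{thm:minimax}. With $R=1$ and $V=L$, the two cases are those of Remark~\ref{rem:noiseless}. \qed

\end{document}
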